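# Communication Pattern Models Can Need Doubly Exponential Size for Finite-State Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Velázquez, Castañeda, and Rosenblueth introduced communication pattern models in 2021 to describe compactly how knowledge changes in a round of the full-information protocol. For an oblivious adversary, one fixed model describes every round. We determine how large these models must be, in the worst case, for other adversaries. Throughout, atoms describe only the agents' binary inputs, preconditions are written without sharing subformulas, and an update has to be correct only up to equivalence in the logic of distributed knowledge.

We construct a finite-state adversary for three agents such that, for every even $r\ge 6$, each model for round $r+1$ has a precondition of length $2^{\Omega(3^r)}$, however many patterns it has. This is exponential in the size of the epistemic model being updated, and ordinary action models match it up to a constant factor in the exponent. For two agents, the worst-case size is only singly exponential in $r$. We also give a finite-state three-agent adversary that needs exponentially many patterns in every other round. Finally, it is undecidable whether bounded size suffices for a given finite-state three-agent adversary.

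## 1 Introduction

A logical description of a round of communication is most useful when it is much smaller than the epistemic model it produces. Communication pattern models [1] achieve this for oblivious adversaries, which choose the communication graph of each round from a fixed set. Our objective is to find out how much of this compactness survives when the adversary has memory.

**Context.** Goubault, Ledent, and Rajsbaum [3] described distributed computations with action models [2] whose events correspond to executions. The size of such models is exponential in the number of rounds. Velázquez, Castañeda, and Rosenblueth [1] extended action models with a function that records who hears whom. This gave them a constant-size description of every oblivious adversary.

They also gave a construction for arbitrary adversaries. It has a bounded number of patterns, and its preconditions are meant to identify the executions after which each graph is allowed. This leaves two questions: whether suitable preconditions exist, and how long they have to be. We know of no earlier lower bound on the size of communication pattern models.

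**Contributions.** We first observe that the construction for arbitrary adversaries cannot always work. Contrary to Theorem 1 of [1], there is a two-agent adversary that no sequence of communication pattern models represents exactly. The oblivious case is unaffected. We therefore ask only that the updated model be *equivalent* to the model of executions, and we allow distributed knowledge in preconditions. Under this requirement every adversary has a description.

We work with binary inputs and the full-information protocol. As in [1], the atoms speak only about inputs. Formula length is the size of the syntax tree. Writing $W^r$ for the set of $r$-round executions, we prove the following.

1. There is a finite-state adversary for three agents with $|W^r|=\Theta(3^r)$ such that, for every even $r\ge 6$, every communication pattern model for round $r+1$ has a precondition of length $2^{\Omega(|W^r|)}$. The model may have any number of patterns, and they need not resemble the adversary's graphs.
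2. For every adversary, ordinary action models with $|W^{r+1}|$ events and preconditions of length $O(2^{|W^r|})$ suffice. For two agents, length $O(|W^r|)$ suffices. The worst-case size is $2^{\Theta(r)}$ for two agents and $2^{2^{\Theta(r)}}$ for any fixed larger number.
3. A finite-state adversary for three agents can force $2^k$ patterns in round $2k+2$, however long the preconditions are. It is undecidable whether a given adversary of this kind has descriptions of bounded size.

Thus the constant-space result of [1] does not extend to finite-state adversaries, and no algorithm recognizes those to which it does extend.

**Structure of this paper.** Section 2 explains the main argument informally, and Section 3 fixes the definitions. Section 4 gives the counterexample and the upper bounds. Section 5 proves the lower bounds. We discuss earlier work in Section 6 and close in Section 7.

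## 2 An Overview of Our Argument

**The issue.** An adversary with memory can treat two executions differently even when they are hard to tell apart by a formula. This alone gives no lower bound. An update may discard both executions and rebuild their successors from other worlds, using many patterns to supply the missing structure. We need a world that is hard to describe and that no other world can replace.

**A glimpse of our construction.** Agents $a$ and $b$ first run $k$ rounds of immediate snapshot, which produces a path of length $3^k$. A third agent $c$ hears nobody during this time. Whether a message from $c$ arrives is therefore a private bit for its recipient. The adversary uses such bits to replace each vertex of the path by three or four copies. It then has $c$ take the place of $b$ at some copies.

One copy of each vertex of $a$ is special. It is the only copy that reaches the previous special copy both through $b$ and through $c$. The natural formula describing it doubles in length every two steps, and we show that no formula avoids this doubling.

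In the next round, the adversary makes the last special copy recognizable by a short formula. An update never adds indistinguishability, so it can obtain that copy only from the special copy of the previous round. Some precondition must therefore single it out.

## 3 Adversaries and their epistemic models

**Our models of interest.** Fix a set $Ag$ of $n\ge2$ agents; asymptotic constants may depend on $n$. A *communication graph* is a loopless directed graph on $Ag$. Agent $p$ *hears* $p'$ if $(p',p)$ is an edge. An *adversary* is a non-empty set of infinite sequences of communication graphs. It is *finite-state* if it consists of the label sequences of all infinite paths from the initial state of a finite automaton.

**Executions and views.** An *$r$-execution* is a pair $(I,S)$, where $I\in\{0,1\}^{Ag}$ is an input vector and $S$ is a length-$r$ prefix of a sequence of the adversary. An agent's initial *view* is its input. Its view after a round lists, by name, the previous views of itself and of the agents it hears.

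The epistemic model $M^r$ has the set $W^r$ of $r$-executions as its worlds. We put $w\sim_p w'$ when $p$ has the same view in both. The atom $in_{p,i}$ holds at $(I,S)$ when $I(p)=i$. For non-empty $B\subseteq Ag$, let $\sim_B\;=\bigcap_{p\in B}\sim_p$. Then

$$(I,SG)\sim_p(I',S'G')\iff p\text{ hears the same set }B\text{ in }G\text{ and }G',\text{ and }(I,S)\sim_{B\cup\{p\}}(I',S').\tag{1}$$

A view determines its owner's input and whom the owner heard in each round. Hence all views together determine the execution.

**Formulas.** We use the language

$$\varphi::=\top\mid in_{p,i}\mid\neg\varphi\mid\varphi\wedge\varphi\mid D_B\varphi,$$

where $D_B\varphi$ holds at $w$ if $\varphi$ holds throughout the $\sim_B$-class of $w$. We write $K_p$ for $D_{\{p\}}$, and $\hat D_B,\hat K_p$ for the duals. The *length* of a formula is the number of nodes of its syntax tree.

All models are finite. Two worlds are *equivalent* if they satisfy the same formulas. We write $M\equiv M'$ if each world of either model is equivalent to a world of the other. On finite models, equivalence is collective bisimilarity [4, 15]. That is, it is the largest relation that preserves atoms and has the back and forth properties for every $\sim_B$.

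A *morphism* is a map between models that preserves the valuation and each $\sim_p$. It preserves the truth of *positive* formulas, those built from atoms with $\wedge$ and $\hat K_p$. For example, deleting the last round is a morphism $M^{r+1}\to M^r$, which we denote $w\mapsto w^-$. A morphism $f$ is *bounded* if, whenever $f(w)\sim_B z$, some $w'\sim_B w$ has $f(w')=z$. In that case $w$ and $f(w)$ are equivalent.

**Definition 1 (Communication pattern model [1]).** A *communication pattern model* $\mathcal P=(CP,R,Pre,\overline N)$ consists of a finite non-empty set of patterns, an equivalence relation $R_p$ on it for each agent, a formula $Pre(e)$ for each pattern $e$, and sets $\overline N(e,p)\subseteq Ag$. Its *size* is the sum of the lengths of its preconditions.

The worlds of $M\odot\mathcal P$ are the pairs $(w,e)$ with $M,w\models Pre(e)$, each with the valuation of $w$. We put $(w,e)\sim_p(w',e')$ if and only if

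$$e\,R_p\,e',\qquad \overline N(e,p)=\overline N(e',p),\qquad w\sim_{\overline N(e,p)\cup\{p\}}w'.$$

An ordinary *action model* is the case in which every $\overline N(e,p)$ is empty, and its patterns are called events. The projection $(w,e)\mapsto w$ is always a morphism. The preconditions of [1] use only the operators $K_p$, so our lower bounds cover them.

**Definition 2 (Capturing a round).** $\mathcal P$ *captures round $r+1$* of an adversary if $M^r\odot\mathcal P\equiv M^{r+1}$.

**Lemma 1.** *If $M\equiv M'$, then $M\odot\mathcal P\equiv M'\odot\mathcal P$.*

*Proof.* We argue as in [4, Theorem 15]. The relation $(w,e)\sim_B(w',e')$ amounts to a condition on $e,e'$ alone together with $w\sim_{B'}w'$, where $B'=B\cup\bigcup_{p\in B}\overline N(e,p)$. Equivalent worlds satisfy the same preconditions and have the back and forth properties for $\sim_{B'}$. Relating $(w,e)$ to $(\tilde w,e)$ whenever $w$ and $\tilde w$ are equivalent therefore gives a collective bisimulation covering both products. ∎

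Consequently, $M^0\odot\mathcal P^1\odot\dots\odot\mathcal P^r\equiv M^r$ holds for all $r$ exactly when each $\mathcal P^r$ captures round $r$. We may thus study one round at a time.

## 4 Action models for arbitrary adversaries

We first show why isomorphism is too much to ask. We then give the general upper bound and improve it for two agents.

### 4.1 Exact representations need not exist

In [1], a sequence $\mathcal P^1,\mathcal P^2,\dots$ *reflects* an adversary if each $M^0\odot\mathcal P^1\odot\dots\odot\mathcal P^r$ is isomorphic to $M^r$ when valuations are ignored. Theorem 1 of [1] asserts that every adversary is reflected by the sequence constructed there.

**Proposition 1.** *Some finite-state adversary for two agents is reflected by no sequence of communication pattern models.*

*Proof.* The adversary plays the complete graph in round 1 and any of the three non-empty graphs in round 2. In round 3 it plays the empty graph, with the complete graph as a second option if round 2 was complete. Afterwards it plays the empty graph. There are $4\cdot4=16$ executions of length 3.

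Suppose a sequence reflects this adversary. After one update, all relations are the identity. After two updates, related worlds therefore come from the same world and have the same valuation. The model then has four connected components of three worlds each, and every formula is constant on each component. So the number of worlds after the third update is divisible by 3, a contradiction. ∎

### 4.2 The general upper bound

**Theorem 1 (Upper bounds).** *For every adversary and every $r\ge0$, round $r+1$ is captured by an action model with $|W^{r+1}|$ events and preconditions of length $O(2^{|W^r|})$. For two agents, length $O(|W^r|)$ suffices.*

The general bound combines known ideas [3, 8, 9]. Both bounds use the following lemma.

**Lemma 2.** *Suppose each $e\in W^{r+1}$ is given a formula $\delta_e$ such that, in $M^r$:*

1. *$\delta_e$ holds somewhere, and only at worlds with the input vector of $e$;*
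2. *$\delta_e\to\hat D_B\delta_{e'}$ holds everywhere whenever $e\sim_Be'$.*

*Then the action model with the worlds and relations of $M^{r+1}$ and with $Pre(e)=\delta_e$ captures round $r+1$.*

*Proof.* By the first condition, $(w,e)\mapsto e$ is a morphism onto $M^{r+1}$. By the second, it is bounded. ∎

*Proof of the general bound in Theorem 1.* Partition $W^r$ by input vector, and define each block $Z$ by a formula $\delta_Z$ of constant length. While some formula $\hat D_B\delta_Z$ is non-constant on some block $Z'$, replace $Z'$ by the blocks defined by $\delta_{Z'}\wedge\hat D_B\delta_Z$ and $\delta_{Z'}\wedge\neg\hat D_B\delta_Z$. There are fewer than $|W^r|$ steps, and each raises the maximum length from $s$ to at most $2s+5$.

Let $\delta_e$ define the final block containing $e^-$. The first condition of Lemma 2 holds. If $e\sim_Be'$, then $e^-$ satisfies $\hat D_B\delta_{e'}$, and hence so does its whole block. This is the second condition. ∎

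### 4.3 The case of two agents

With two agents, the whole of $M^{r+1}$ can be rebuilt from a part of $M^r$ that is easy to describe.

*Proof of the two-agent bound in Theorem 1.* Let $Ag=\{a,b\}$. Call an agent *solo* if it has not heard the other. This happens exactly when it does not know the other's input, so constant-length formulas $solo_a$ and $solo_b$ express it. Let $\iota_I$ express that the input vector is $I$.

Put $p(q)=b$ for odd $q$ and $p(q)=a$ for even $q$. A *chain* is a sequence $w_1,\dots,w_m$ of worlds with a common input vector such that $a$ is solo at $w_1$ and $w_q\sim_{p(q)}w_{q+1}$ for $q<m$. Changing the common input vector gives another chain. Let $d(w)$ be the least length of a chain ending at $w$, or $\infty$ if there is none. We use two facts about worlds $w\sim_pw'$.

- **(A)** If their inputs agree and $q=d(w)<d(w')$, then $p=p(q)$ and $d(w')=q+1$. Indeed, if $p\ne p(q)$, then $w'$ could replace $w$ at the end of a chain.
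- **(B)** If their inputs $I,I'$ differ, then $p$ is solo at both and $I(p)=I'(p)$. Moreover, $(I,S)\sim_p(I',S)$ for every $S$ in which $p$ is solo.

Since $\sim_{\{a,b\}}$ is the identity, the second condition of Lemma 2 needs checking only for single agents.

Suppose first that some chain ends at a world where $b$ is solo. Let $\ell\le|W^r|$ be the least length of such a chain, and call the chains of this kind and length *shortest*. Define

$$\xi_1=\iota_I\wedge solo_a,\quad \xi_{q+1}=\iota_I\wedge\hat K_{p(q)}\xi_q,\qquad \zeta_\ell=\iota_I\wedge solo_b,\quad \zeta_q=\iota_I\wedge\hat K_{p(q)}\zeta_{q+1}.$$

The formula $\xi_q\wedge\zeta_q$ has length $O(\ell)$. It defines the non-empty set of $q$-th terms of shortest chains with input $I$. Take it as $\delta_e$, where $I$ is the input of $e$ and $q=\min(d(e^-),\ell)$.

Let $e\sim_pe'$. If their inputs agree, then by (A) their indices are equal, or they are $q$ and $q+1$ with $p=p(q)$. Staying in place or moving along a shortest chain gives the required world. If their inputs differ, then both indices are $1$ when $p=a$, and both are $\ell$ when $p=b$. Now (B) gives the required world.

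Suppose next that no chain ends where $b$ is solo. If $d(e^-)<\infty$, let $\delta_e=\iota_I\wedge solo_a$. Otherwise let $\delta_e=\iota_I\wedge solo_b$ if this formula holds somewhere, and $\delta_e=\iota_I$ if it does not. By (A), related events with equal inputs get the same formula. If $e\sim_pe'$ have different inputs $I,I'$, they get $\iota_I\wedge solo_p$ and $\iota_{I'}\wedge solo_p$, and (B) applies. ∎

## 5 Lower bounds for communication pattern models

Let $Ag=\{a,b,c\}$. We write $(A\mid B\mid C)$ for the graph in which $a$, $b$, and $c$ hear the sets $A$, $B$, and $C$. A dash stands for the empty set.

### 5.1 Definition of the adversary

**The path.** Consider the graphs

$$\lambda=(c\mid ac\mid -),\qquad\mu=(bc\mid ac\mid -),\qquad\rho=(bc\mid c\mid -).$$

On $a$ and $b$ they form the two-agent immediate snapshot model, which subdivides an edge into three [14]. We give each word of length $k$ over these graphs a *position* in $\{1,\dots,3^k\}$. The empty word has position 1. If $S$ has position $q$, then $S\lambda,S\mu,S\rho$ have positions $3q-2,3q-1,3q$ when $q$ is odd, and the same positions in reverse order when $q$ is even. The first word is $\lambda^k$ and the last is $\rho^k$. A position is odd exactly when its word has an even number of $\mu$'s.

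Regard position $q$ as the edge $\{q-1,q\}$ of a path, with even endpoint $ev(q)$ and odd endpoint $od(q)$. After $k\ge1$ such rounds, identifying words with positions,

$$\begin{aligned}(I,q)\sim_a(I',q')&\iff ev(q)=ev(q')\text{ and }I=I',\text{ except that the input of }b\text{ may differ if }q=1;\\(I,q)\sim_b(I',q')&\iff od(q)=od(q')\text{ and }I=I',\text{ except that the input of }a\text{ may differ if }q=3^k.\end{aligned}\tag{2}$$

This follows from (1) by induction. The messages of $c$ carry only its input. If one of $a,b$ does not hear the other, it moves from vertex $z$ to vertex $3z$. If it does hear the other, it learns the preceding execution and moves to the new interior vertex of its own parity on that edge.

**The tags.** Let $X=\{t,u,v\}$ and $Y=\{b_1,b_0,c_1,c_0\}$, and fix an injective two-bit code for each set. For $g\in\{b,c\}$, the tags $g_1$ and $g_0$ have *color* $g$. The table lists the *partners* $y\in Y$ of each $x\in X$ at position $q$.

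| | $x=t$ | $x=u$ | $x=v$ |
|---|---|---|---|
| $q=1$ | $b_1,c_1$ | none | none |
| $q$ even | all of $Y$ | $b_1,c_0$ | $b_0,c_1$ |
| $q\ge3$ odd | $b_1,c_1$ | all of $Y$ | all of $Y$ |

**Definition 3 (The adversary $Adv^*$).** The adversary either plays graphs from $\{\lambda,\mu,\rho\}$ forever, or does the following for some even $k\ge2$.

1. In rounds $1,\dots,k$ it plays any word over $\{\lambda,\mu,\rho\}$. Let $q$ be its position.
2. In round $k+1$ it plays the empty graph.
3. It picks $x\in X$ and a partner $y$ of $x$ at $q$. In round $k+1+i$, for $i=1,2$, agent $a$ hears $c$ if the $i$-th bit of $x$ is 1, and $b$ hears $c$ if the $i$-th bit of $y$ is 1. There are no other edges.
4. In round $k+4$ it plays $(-\mid-\mid ab)$ if $y$ has color $b$, and $(-\mid a\mid b)$ if $y$ has color $c$.
5. In round $k+5$ it plays the complete graph if $q=3^k$ and $(x,y)\ne(t,b_1)$. Otherwise it plays the empty graph.
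6. From then on it plays the complete graph.

This adversary is finite-state. It need remember only the current stage, the parities of the number of rounds and of $\mu$'s, whether the word is all $\lambda$ or all $\rho$, and the tag bits. Each choice of $k$ and $q$ has a bounded number of continuations, so $|W^r|=\Theta(3^r)$.

### 5.2 Preconditions of doubly exponential length

**Theorem 2 (Main result).** *Let $r\ge6$ be even. Every communication pattern model that captures round $r+1$ of $Adv^*$ has a precondition of length at least $2^{(3^{r-4}-3)/2}$.*

The proof has three steps. We describe the relevant part of $M^r$. We then show that short formulas cannot separate two of its worlds. Finally, we show that some precondition has to separate them.

Fix $k=r-4$ and $\ell=3^k$. For an execution of length $r$ or $r+1$, let $j$ be the number of rounds before its first empty graph, or its length if it has none. Both $a$ and $b$ know $j$, since they hear $c$ in rounds $1,\dots,j$ and not in round $j+1$. There are three kinds of execution:

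- *Early* ones have $j\le k-2$. Their last graph is complete.
- *Central* ones have $j=k$.
- *Late* ones have $j\ge k+2$. In these, $c$ has heard nobody.

We write central worlds of $M^r$ as $(I,q,x,y)$. The color of such a world is that of $y$.

**Lemma 3.** *Central worlds of $M^r$ are related only to central worlds. Let $w=(I,q,x,y)$ have color $g$, and let $w'=(I',q',x',y')$. Then:*

1. *$w\sim_aw'$ if and only if $(I,q)\sim_a(I',q')$ and $x=x'$;*
2. *$w\sim_gw'$ if and only if $(I,q)\sim_b(I',q')$ and $y=y'$;*
3. *for every non-empty $B$ other than $\{a\}$ and $\{g\}$, the $\sim_B$-class of $w$ is $\{w\}$.*

*Proof.* Through round $k+3$, the view of $c$ depends only on its input, which $a$ and $b$ learn in round 1. After round $k+3$, the view of $a$ therefore amounts to its view after round $k$ together with $x$. The same holds for $b$ and $y$. Either view shows that $j=k$, and together they determine $w$.

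In round $k+4$, agent $a$ hears nobody. The new view of $g$ amounts to the preceding view of $b$. The third agent obtains the preceding views of both $a$ and $b$. ∎

A *cell* $(I,q,g)$ is the set of central worlds with input $I$, position $q$, and color $g$. A formula is *flat from $m$* if it is constant on every cell with $q\ge m$.

**Lemma 4 (Doubling).** *Let $m$ be even, with $2\le m\le\ell-3$. If every formula of length less than $s$ is flat from $m$, then every formula of length less than $2s$ is flat from $m+2$.*

*Proof.* Call $h:X\to\{0,1\}$ *tame* if $h(t)\in\{h(u),h(v)\}$. Call a formula *good* if it is flat from $m+2$ and, for each $I$, there is one tame function $h_I$ such that:

- on each cell $(I,m,g)$, the formula is a function of $y$ alone or equals $h_I(x)$;
- on each cell $(I,m+1,g)$, the formula is constant or equals $h_I(x)$.

We show by structural induction that every formula of length less than $2s$ is good.

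**Boolean cases and groups.** Atoms and $\top$ are constant on cells. For a negation, replace $h_I$ by $1-h_I$. In a conjunction, one conjunct has length less than $s$ and is flat from $m$. On each cell with $q\ge m$, the conjunction is then either false throughout or equal to the other conjunct, so it is good. If $|B|\ge2$, then $D_B\varphi$ agrees with $\varphi$ on central worlds.

**The case $K_g\varphi$, with $g\in\{b,c\}$.** On cells of the other color, $K_g\varphi$ agrees with $\varphi$. On $(I,m,g)$ it is a function of $y$. It suffices to show that it is constant on $(I,q,g)$ for $q\ge m+1$. Let $z=od(q)$. We must compare the two $\sim_g$-classes at $z$, with tags $g_1$ and $g_0$.

If $z\ge m+3$, the two classes meet the same cells, and $\varphi$ is constant on each of these. The cells are $(I,z,g)$ and $(I,z+1,g)$ when $z<\ell$. When $z=\ell$, they are the two cells at position $\ell$ obtained by varying the input of $a$.

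If $z=m+1$, both classes meet $(I,m+2,g)$, where $\varphi$ is constant. Within $(I,m+1,g)$, the tag $x$ ranges over $t,u,v$ in one class and over $u,v$ in the other. By tameness, $\varphi$ takes the same set of values in both.

**The case $K_a\varphi$.** At an even vertex $z\ge2$, the $\sim_a$-class with input $I$ and tag $x$ lies in the four cells with input $I$ at positions $z$ and $z+1$. By the table, it meets all four, whatever $x$ is. So $K_a\varphi$ is flat from $m+2$.

At $z=m$, the value of $K_a\varphi$ is a function $h'(x)$. It is a conjunction of four terms, one for each cell. Each term is either $h_I(x)$ or a function $f$ satisfying

$$f(t)=f(u)\wedge f(v).\tag{3}$$

Indeed, constants satisfy (3). If $\varphi$ is a function of $y$ on $(I,m,g)$, then (3) holds because the partners of $t$ of color $g$ are those of $u$ together with those of $v$.

Property (3) is preserved by conjunction. Hence $h'=f$ or $h'=h_I\wedge f$ for some $f$ satisfying (3). If $f(t)=1$, then $f$ is identically 1, and $h'$ is tame. If $f(t)=0$, then $h'$ vanishes at $t$ and at one of $u,v$, so it is again tame. Thus $K_a\varphi$ is good, with $h'$ in place of $h_I$. ∎

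We now describe the worlds that an update cannot replace. Define the positive formulas

$$\gamma_0=\hat K_a\,in_{b,1},\qquad\gamma_{i+1}=\hat K_a\hat K_b\gamma_i\wedge\hat K_a\hat K_c\gamma_i,$$

$$\sigma=in_{a,0}\wedge in_{b,0}\wedge\hat K_b\,in_{a,1}\wedge\gamma_{(\ell-1)/2}.$$

**Lemma 5.** *Every world of $M^r$ that satisfies $\sigma$ is central and has the form $(I,\ell,t,b_1)$.*

*Proof.* At early worlds $b$ knows the input of $a$, so $\sigma$ fails.

Suppose a late world satisfies $\sigma$. Steps along $\sim_a$ and $\sim_b$ preserve $j$, and they remain such steps when we truncate to $j$ rounds. By (2), the truncated world has even vertex $3^j-1$. The last conjunct of $\sigma$ gives a sequence of such steps that changes the input of $b$ and uses $\sim_b$ only $(\ell-1)/2$ times. That input can change only at even vertex 0. A $\sim_a$-step fixes the even vertex, and a $\sim_b$-step moves it by at most 2. Since $3^j>\ell$, this is impossible.

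For central worlds, we prove the following by induction on $i\le(\ell-1)/2$:

> If $w=(I,q,x,y)$ satisfies $\gamma_i$ and $I(b)=0$, then $ev(q)\le2i$, and equality implies $x=t$.

For $i=0$, (2) forces $q=1$, where $t$ is the only tag of $a$.

Suppose $w$ satisfies $\gamma_{i+1}$ and $ev(q)\ge2i+2$. For each $g\in\{b,c\}$ there are worlds $w\sim_aw_1\sim_gw_2$ with $w_2\models\gamma_i$. Neither step changes the input of $b$, so the even vertex of $w_2$ is at most $2i$. In particular $w_2\ne w_1$, and so both have color $g$. They share an odd vertex, which must be $2i+1$. Thus $ev(q)=2i+2$, and the inductive hypothesis gives

$$w_1=(I,2i+2,x,y'),\qquad w_2=(I,2i+1,t,y').$$

At an odd position, the only partner of $t$ of color $g$ is $g_1$. Hence both $b_1$ and $c_1$ are partners of $x$ at the even position $2i+2$. This forces $x=t$ and completes the induction.

Finally, let a central world satisfy $\sigma$. Since $b$ does not know the input of $a$, the world has position $\ell$ and color $b$. The claim gives $x=t$, and therefore $y=b_1$. ∎

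One round later, these worlds can be recognized by the short formula

$$\psi=in_{b,0}\wedge K_c\,in_{a,0}\wedge\hat K_b\,in_{a,1}.$$

**Lemma 6.** *In $M^{r+1}$, the formula $\psi$ holds somewhere and $\psi\to\sigma$ holds everywhere.*

*Proof.* Each central world of $M^r$ has one extension. Call the extension *silent* if its last graph is empty. By (1), silent extensions inherit all relations between the worlds they extend.

The extensions of the worlds $(I,\ell,t,b_1)$ are silent. Those with $I(a)=I(b)=0$ satisfy $\psi$, because $c$ has heard $a$ and $b$ does not know the input of $a$.

Conversely, $\psi$ fails at late worlds, where $c$ has heard nobody. It also fails whenever the last graph is complete. So a world satisfying $\psi$ is a silent extension. By Lemma 3 its position is $\ell$, and hence it extends some $(I,\ell,t,b_1)$.

It remains to check that $\gamma_i$ holds at every silent extension with $x=t$ and even vertex $2i$. For $i=0$ this follows from (2). For the step to $i+1$, use, for each color $g$,

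$$(I,q,t,y)\sim_a(I,2i+2,t,g_1)\sim_g(I,2i+1,t,g_1).$$

The last two positions are below $\ell$, so their extensions are silent. ∎

*Proof of Theorem 2.* Let $\mathcal P$ capture round $r+1$. Both statements of Lemma 6 then hold in $M^r\odot\mathcal P$. Choose a world $(w,e)$ satisfying $\psi$. It satisfies the positive formula $\sigma$, and so does its projection $w$. By Lemma 5, $w=(I,\ell,t,b_1)$, with $I(a)=I(b)=0$.

Let $w'=(I,\ell,u,b_1)$, so that $w'\sim_bw$. We claim that $Pre(e)$ fails at $w'$. Suppose it holds.

At $w$, both $a$ and $c$ know $in_{a,0}$, whereas $b$ does not know it at $(w,e)$. Hence $\overline N(e,b)\subseteq\{b\}$. It follows that $(w',e)\sim_b(w,e)$, and so $(w',e)$ satisfies $\hat K_b\,in_{a,1}$. It also satisfies $in_{b,0}\wedge K_c\,in_{a,0}$, because $w'$ does. Thus $(w',e)$ satisfies $\psi$, and hence $\sigma$. Then $w'$ satisfies $\sigma$, contradicting Lemma 5.

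So $Pre(e)$ is not constant on the cell $(I,\ell,b)$. Now apply Lemma 4 repeatedly, starting from the vacuous case $s=1$, $m=2$. Every formula of length less than $2^i$ is flat from $2i+2$, for $0\le i\le(\ell-3)/2$. Therefore $Pre(e)$ has length at least $2^{(\ell-3)/2}$. ∎

**More agents.** Theorem 2 remains true if we add agents who hear everybody in every round, who are heard by $a$ and $b$ in round 1 only, and who are never heard by $c$. Their inputs are known to $a$ and $b$, so (2) is unchanged. Their classes at central worlds are singletons, so Lemma 3 is unchanged. They know $in_{a,0}$ at $w$, so we still have $\overline N(e,b)\subseteq\{b\}$.

**Corollary 1 (Worst-case size).** *Let $s_n(r)$ be the maximum, over all adversaries for $n$ agents, of the least size of a communication pattern model capturing round $r+1$. Then $s_2(r)=2^{\Theta(r)}$, and $s_n(r)=2^{2^{\Theta(r)}}$ for each fixed $n\ge3$.*

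*Proof.* The upper bounds follow from Theorem 1, since $|W^r|=2^{O(r)}$. For $n\ge3$ and even $r$, the lower bound is Theorem 2. For odd $r$, require $k$ to be odd in Definition 3; the proof is the same.

For $n=2$ we count. Let $Z$ be a set of odd positions below $3^r$. The adversary plays $r$ graphs from $\{\lambda,\mu,\rho\}$, with $c$ deleted. In round $r+1$ it plays the empty graph, with $\lambda$ as a second option at the positions in $Z$. Later rounds are empty. The model $M^r$ does not depend on $Z$.

In $M^{r+1}$, every extension of position $q$ has $d=q$, with $d$ as in Section 4.3. An extension by $\lambda$ has a singleton $\sim_b$-class. Thus an odd $q<3^r$ belongs to $Z$ exactly when some world with $d=q$ is $\sim_b$-related to no world with $d=q+1$. The formulas $\xi_q$ can express this, so different sets $Z$ give inequivalent models.

There are $2^{(3^r-1)/2}$ sets $Z$, but only $2^{O(s\log s)}$ communication pattern models of size at most $s$, up to isomorphism. Hence $s_2(r)=\Omega(3^r/r)$. ∎

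### 5.3 The number of patterns and constant space

One might hope that long preconditions at least keep the number of patterns bounded, as in the construction of [1]. This also fails.

**Theorem 3.**

1. *There is a finite-state adversary for three agents such that, for every $k\ge0$, every communication pattern model capturing round $2k+2$ has at least $2^k$ patterns.*
2. *It is undecidable whether all rounds of a given finite-state adversary for three agents can be captured by models of bounded size. The same holds for a bounded number of patterns.*

We use an adversary that builds a large graph invisible to all formulas and then reveals it in one round.

Let $\Lambda$ be a set of pairs of equally long bit strings, recognized by a finite automaton that reads both strings in parallel. Its pairs of length $k$ are the edges of a bipartite graph. Assume, for every $k$, that the *root* $(0^k,0^k)$ is an edge and that its connected component is a path beginning with the root. Let $\ell_k$ be the number of edges of this path.

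The adversary $Adv_\Lambda$ plays $\mu$ in round 1, so that $a$ and $b$ learn all inputs. Suppose that by round $2k+1$ it has written strings $x,y\in\{0,1\}^k$. It has the following options.

- It may *continue*, by playing $(c\mid c\mid-)$ and then appending a bit to each string. In the second of these rounds, $a$ hears $c$ if the new bit of $x$ is 1, and $b$ hears $c$ if the new bit of $y$ is 1. There are no other edges.
- If $(x,y)\in\Lambda$, it may *stop*. It then plays the empty graph if $(x,y)$ is the root, and $(-\mid-\mid ab)$ otherwise. All later graphs are complete.

This adversary is finite-state.

**Lemma 7.** *A model capturing round $2k+2$ of $Adv_\Lambda$ has at least $\ell_k/2$ patterns. If the numbers $\ell_k$ are bounded, then all rounds can be captured by models of bounded size.*

*Proof.* Call an execution of positive length *running* if it has not stopped, *stopping* if it stopped in its last round, and *finished* otherwise. Agents $a$ and $b$ know which case holds, since the stop is the first even round in which they do not hear $c$. In a finished execution, each view determines the execution.

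The model $M^{2k+1}$ has no stopping worlds. Send each world to $(I,\mathrm{run})$ or $(I,\mathrm{fin})$, according to its input and kind. On these 16 points let all relations be the identity, except that $c$ relates the points $(I,\mathrm{run})$ having the same $I(c)$. This map is a bounded morphism. By Lemma 1, $M^{2k+1}\odot\mathcal P$ has at most $16|CP|$ pairwise inequivalent worlds.

In $M^{2k+2}$, stopping worlds $(I,x,y)$ are related for $a$ when they share $I,x$, and for $b$ when they share $I,y$. Put

$$\theta_1=\hat K_c\,in_{a,0}\wedge\hat K_c\,in_{a,1},\qquad\theta_{i+1}=\hat K_a\theta_i\vee\hat K_b\theta_i.$$

Among stopping worlds, $\theta_i$ holds exactly on the first $i$ edges of the path. So $M^{2k+2}$ has at least $8\ell_k$ pairwise inequivalent worlds, and $|CP|\ge\ell_k/2$.

For the second statement, add points $(I,1),\dots,(I,\ell_k)$ to the 16 above. Relate them for $a$ and $b$ as along the path. Put $(I,1)$ in the $c$-class of $(I,\mathrm{run})$, and give the other new points singleton $c$-classes. Map running and finished worlds of $M^{2k+2}$ as before. Map stopping worlds on the path to the corresponding new points, and the other stopping worlds to $(I,\mathrm{fin})$. This is again a bounded morphism.

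If the $\ell_k$ are bounded, the models $M^r$ therefore fall into finitely many $\equiv$-classes. For each pair of classes that occurs in consecutive rounds, choose one action model by Theorem 1. By Lemma 1, these finitely many models capture all rounds. ∎

*Proof of Theorem 3.* For the first part, read strings as binary numbers and let $\Lambda$ consist of the pairs with $x=y$ or $x=y+1$. The path is $(0,0),(1,0),(1,1),(2,1),\dots$, and $\ell_k=2^{k+1}-1$. Lemma 7 gives at least $2^k$ patterns.

For the second part, take a deterministic Turing machine with a blank one-way infinite tape. Following Bennett [11], add a history tape to which each step appends the instruction used. Every configuration then has at most one predecessor, and the initial configuration has none.

Encode configurations that fit in a given number of cells by a fixed number of bits per cell, with the tapes as parallel tracks. Use a separate code for the first cell, so that the initial configuration is all zeros. Let $\Lambda$ contain all pairs $(x,x)$, and all pairs $(x,y)$ of equally long codes such that $x$ is the successor of $y$. A finite automaton for $\Lambda$ can be computed from the machine.

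The component of the root is a path that follows the computation for as long as it fits. For lengths that encode no configurations, it is a single edge. So the $\ell_k$ are bounded exactly when the machine halts. By Lemma 7, halting is equivalent to each of the two boundedness properties. ∎

## 6 Related work

Castañeda, van Ditmarsch, Rosenblueth, and Velázquez developed the models of [1] in several directions. In [4] they axiomatize a version without preconditions and show that it preserves collective bisimilarity. In [6] they extend pattern models to other protocols. In [5] they show that communication patterns without preconditions and action models are incomparable in update expressivity. That comparison asks whether one update can replace another on all models. Our lower bounds concern size, and they hold even though the update is tailored to one model and one round.

Closest to Lemma 4 is the work of Figueira and Gorín [7]. They show that separating two worlds of a finite Kripke model can require a formula of exponential length. Forcing a formula to contain two separate long subformulas is a familiar idea in such bounds; see also [10]. Theorem 2 needs two further ingredients. The hard models must arise from the views of three agents under one finite-state adversary. Also, every correct update must separate the hard worlds, even though it need not match each execution with its own successors. Theorem 1 shows that this combination is impossible with two agents.

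Our general upper bound uses executions as events, as in [3]. Van Ditmarsch and French [8] realize refinements of finite models by action models with characteristic formulas as preconditions. Cleaveland [9] extracts distinguishing formulas from partition refinement.

Toyos-Marfurt and Kuznetsov [13] also find a threshold between two and three agents, for the message size needed to simulate full-information protocols. Berwanger and Mathew [12] prove an undecidability result for attaining common knowledge in finite-state games. Neither result concerns the size of epistemic updates.

## 7 Concluding Remarks

For oblivious adversaries, communication pattern models have constant size. With three agents and finite memory, they can be exponentially larger than the epistemic models they compute. In the worst case, they then need the same doubly exponential size as ordinary action models.

Two features of the setting matter. First, Theorem 2 counts formulas as trees. With shared subformulas, the construction of Theorem 1 has size $2^{O(r)}$, and Theorem 3 shows that exponential size is still necessary. Second, the atoms describe only inputs. Our lower bounds do not apply to languages with atoms for past views, such as the history-based semantics of [5]. They give a quantitative reason to add such atoms.

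Our adversaries use graphs outside the immediate snapshot model. We do not know whether the doubly exponential bound holds for a three-agent adversary that uses only immediate snapshot graphs. We also leave open whether bounded size is decidable for finite-state adversaries with two agents.
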